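# Characterizing efficiency value by value: compact decompositions without linear structure

Claude

*Autonomous unpublished manuscript*

**Abstract** Flores-Bazán, Hernández and Novo proved that a subset $A$ of a preordered set has an efficient point if and only if some nonempty lower section of $A$ is order-totally-complete. We consider sets $A$ given as the union of the values of a set-valued map $F$ on a compact Hausdorff space $X$, and show that it suffices to test the section on each value separately, and only for the domination property. This holds when lower sections are closed, $F$ has closed preimages of closed lower sets, and either the preorder admits a gauge or $X$ contains no Čech–Pospíšil tree of height $\omega_1$. Closed convex cones admit a gauge if they are solid or lie in a metrizable topological vector space. For scattered $X$, closed preimages of lower sections suffice. When no gauge is assumed, both conditions on $X$ are shown to be necessary. For upper semicontinuous maps into spaces with closed upper and lower sections, testing the values for total completeness works on every compact $X$. This proves an existence assertion of Corley that the above authors recorded as open.

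**Keywords** Efficiency · Domination property · Preordered set · Set-valued optimization · Existence results

**Mathematics Subject Classification** 90C29 · 90C48 · 54C60 · 06A06

## 1 Introduction

Most existence theorems for efficient points assume that the feasible set is compact or complete in a sense adapted to the order. For orders given by convex cones, see Corley [3], Luc [12] and the comparison in [14]. Ng and Zheng [13] obtained an existence theorem without linear structure. Flores-Bazán, Hernández and Novo [9, Theorem 3.4] unified these results: a subset $A$ of a preordered set has an efficient point if and only if it has a nonempty section which is order-complete, or equivalently one which is order-totally-complete.

In optimization, $A$ is usually given as a union $F(X)=\bigcup_{x\in X}F(x)$ over a compact set $X$, and what is known concerns the single values $F(x)$. Can the criterion of [9] be tested on each value separately?

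Earlier answers require more of the values than their own completeness. As discussed in [9, Sect. 7], Ferro [7, 8] assumes semicompactness or completeness of the sums $F(x)+K$, where $K$ is the ordering cone. In [13] and [9], the values or their sections must be order-s-semicompact, a condition involving covers indexed by points outside the value. The recent image theorem of Han [10, Theorem 3.1] needs values which are cone sequentially compact in the sense of [6]. Corley [4, Theorem 3.1] did assert existence under an intrinsic condition, the cone-semicompactness of each value. His proof used a lemma refuted by an example of Ferro [7], and the assertion is recorded as open at the end of [9].

Our main result, Theorem 3.5, answers the question for the *compact decompositions* of Definition 2.5. These cover three situations:

- $F$ is order-upper semicontinuous and the preorder admits a gauge;
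- $F$ is order-upper semicontinuous and $X$ contains no tree of closed sets of height $\omega_1$;
- $F$ is order-lower semicontinuous and $X$ is scattered.

In each of them, $A=F(X)$ has an efficient point if and only if there is a nonempty section of $A$ whose intersection with every value has the domination property. When $X$ is a single point, Theorem 3.5 gives back the characterizations by sections in [9, Theorem 3.4].

Under our hypotheses $A$ may contain chains with no lower bound, even if every value is an antichain. So completeness cannot be transferred from the values to their union. We prove instead a localization theorem of Baire type: every nonempty section of $A$ contains a smaller one which is minorized by a single value of $F$.

The paper is organized as follows. Section 2 contains the definitions. Section 3 proves the localization theorem and the characterizations of efficiency. Section 4 treats the domination property and shows that the two conditions on $X$ above are exact. Section 5 deals with orders given by cones and proves Corley's assertion.

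## 2 Preliminaries and basic definitions

Let $E$ be a nonempty set with a reflexive and transitive relation $\preccurlyeq$. Following [9], for $y\in E$ and $A\subseteq E$ we write
$$L_y=\{z\in E: z\preccurlyeq y\},\quad S_y=\{z\in E: y\preccurlyeq z\},\quad S_A=\bigcup_{a\in A}S_a,\quad A_y=A\cap L_y .$$
The sets $A_y$ are the *sections* of $A$. We say that $B$ *minorizes* $A$ if $A\subseteq S_B$. A set $C$ is a *lower set* if $L_y\subseteq C$ for all $y\in C$. An *antichain* is a set of pairwise incomparable points. The set of efficient points of $A$ is $\operatorname{Min}A=\{a\in A: A_a\subseteq S_a\}$.

**Definition 2.1** A set $A\subseteq E$

(a) is *order-semicompact* if every cover of $A$ by sets $E\setminus L_d$ with $d\in A$ has a finite subcover;

(b) is *order-complete* if every decreasing net in $A$ has a lower bound in $A$;

(c) is *order-totally-complete* if every nonempty chain in $A$ has a lower bound in $A$;

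(d) has the *domination property* if $A\subseteq S_{\operatorname{Min}A}$.

We regard the empty set as having all four properties. Each property implies the next [9, Theorem 2.6 and Sect. 4], the last implication being Zorn's lemma. Antichains have all four. Clearly $\operatorname{Min}A_y\subseteq\operatorname{Min}A$, and the domination property passes from $A$ to every $A_y$.

Throughout, $X$ is a nonempty compact Hausdorff space and $F:X\to 2^E$ is a map, possibly with some empty values. We put $F^-(C)=\{x\in X:F(x)\cap C\neq\emptyset\}$.

**Definition 2.2** The map $F$ is *order-lower semicontinuous* [9, Definition 7.3] if $F^-(L_y)$ is closed for all $y\in E$. Suppose that $E$ carries a topology in which every $L_y$ is closed. Then $F$ is *order-upper semicontinuous* if $F^-(C)$ is closed for every closed lower set $C$, and *upper semicontinuous* if $F^-(C)$ is closed for every closed set $C$.

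These three conditions are listed from the weakest to the strongest.

Suppose that $E$ is a topological vector space ordered by a closed convex cone $K$. The complements of the closed lower sets are then exactly the sets $V+K$ with $V$ open. Hence order-upper semicontinuity is the usual *upper $K$-semicontinuity* [12]: for every $x$ and every open $V\supseteq F(x)$, we have $F(x')\subseteq V+K$ for all $x'$ near $x$.

**Definition 2.3** Let $E$ be a topological space. A *gauge* for $\preccurlyeq$ is a function $q:E\times E\to[0,\infty)$ such that

(G1) $q(y,z)=0$ if and only if $y\preccurlyeq z$;

(G2) $q(y',z')\le q(y,z)$ whenever $y'\preccurlyeq y$ and $z\preccurlyeq z'$;

(G3) $\{z:q(y,z)<\varepsilon\}$ is open for all $y\in E$ and $\varepsilon>0$.

If $q$ is a gauge, the sets $\{z:q(y,z)\ge\varepsilon\}$ are closed lower sets. Every $L_w$ is closed too, since for $y\notin L_w$ the neighbourhood $\{z:q(y,z)<q(y,w)\}$ of $y$ misses $L_w$. There are three basic examples.

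1. Let $q\ge0$ vanish on the diagonal and satisfy the triangle inequality. Then $q$ is a gauge for the preorder defined by (G1), in any topology satisfying (G3). No linear structure is involved.
2. Let $K$ be a closed convex cone in a metrizable topological vector space, and let $\rho$ be a compatible translation-invariant metric. Then $q(y,z)=\inf_{k\in K}\rho(z-y,k)$ is a gauge.
3. Let $K$ be a closed convex cone in any topological vector space, and let $e\in\operatorname{int}K$. Then the Gerstewitz-type function $q(y,z)=\inf\{t>0:z-y+te\in K\}$ is a gauge. Here the set in (G3) is $y-\varepsilon e+\operatorname{int}K$.

For $\kappa\in\{\omega,\omega_1\}$, let $2^{<\kappa}$ be the set of all $0$–$1$ sequences of length less than $\kappa$, called *nodes*. We write $s\subseteq t$ if $t$ extends $s$, and denote by $s0$ and $s1$ the immediate extensions of $s$. A *tree of height $\kappa$* in $X$ is a family $(Z_s)_{s\in2^{<\kappa}}$ of nonempty closed sets such that
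$$Z_t\subseteq Z_s\ \text{ if } s\subseteq t,\qquad Z_{s0}\cap Z_{s1}=\emptyset .$$
Such families go back to Čech and Pospíšil [2]; see also [5, Definition 3.1]. Recall that $X$ is *scattered* if each of its nonempty subsets has an isolated point. The following facts are standard.

**Proposition 2.4**

(a) *$X$ contains a tree of height $\omega$ if and only if it is not scattered.*

(b) *If $X$ is scattered or metrizable, it contains no tree of height $\omega_1$. The space $\{0,1\}^{\omega_1}$ contains one.*

*Proof* (a) Given a tree, Zorn's lemma and compactness provide a minimal closed set $Y$ meeting every $Z_s$. If $x$ were isolated in $Y$, minimality would give $Y\cap Z_s=\{x\}$ for some $s$. Then $Y$ could not meet both $Z_{s0}$ and $Z_{s1}$.

Conversely, if $X$ is not scattered, it has a nonempty closed subset $Y$ without isolated points. Each nonempty relatively open subset of $Y$ contains two such sets with disjoint closures. Iterating and taking closures gives a tree.

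(b) The scattered case follows from (a). A branch of a tree of height $\omega_1$ gives a strictly decreasing $\omega_1$-sequence of closed sets, which cannot exist in a space with a countable base. In $\{0,1\}^{\omega_1}$, take $Z_s=\{x:s\subseteq x\}$. □

**Definition 2.5** A *compact decomposition* of a nonempty set $A\subseteq E$ is a pair $(X,F)$ with $F(X)=A$ which satisfies at least one of the following conditions:

(D1) $E$ is a topological space with a gauge, and $F$ is order-upper semicontinuous;

(D2) $E$ is a topological space in which every $L_y$ is closed, $F$ is order-upper semicontinuous, and $X$ contains no tree of height $\omega_1$;

(D3) $F$ is order-lower semicontinuous and $X$ is scattered.

Nothing is assumed here about the values of $F$. Every nonempty set has the trivial compact decomposition in which $X$ is a single point.

## 3 Characterizing the efficiency

The results of this section rest on the following localization theorem.

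**Theorem 3.1** *Let $(X,F)$ be a compact decomposition of $A$. For every $a\in A$ there exist $b\in A_a$ and $x\in X$ such that $F(x)$ minorizes $A_b$.*

We prepare the proof with three lemmas, in all of which we suppose that the conclusion fails at some $a\in A$. Put $\Phi(y)=F^-(L_y)$. These sets are closed, they are nonempty for $y\in A$, and $\Phi(w)\subseteq\Phi(y)$ if $w\preccurlyeq y$. The failure of the conclusion means that
$$\bigcap_{w\in A_y}\Phi(w)=\emptyset\qquad\text{for every }y\in A_a. \tag{1}$$

Call a pair $(y,Z)$ *admissible* if $y\in A_a$, $Z$ is a closed subset of $\Phi(y)$, and
$$Z\cap\Phi(w)\ne\emptyset\qquad\text{for every }w\in A_y .$$
Closed sets meeting all members of a given family are used in a similar way in the topological form of Rudin's lemma [11].

We say that $(y',Z')$ is *below* $(y,Z)$ if $y'\preccurlyeq y$ and $Z'\subseteq Z$. The pair $(a,\Phi(a))$ is admissible. If $(y,Z)$ is admissible and $w\in A_y$, then $(w,Z\cap\Phi(w))$ is admissible and below $(y,Z)$.

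**Lemma 3.2** *Below every admissible pair $(y,Z)$ there are admissible pairs $(y_0,Z_0)$ and $(y_1,Z_1)$ with $\Phi(y_0)\cap Z_1=\Phi(y_1)\cap Z_0=\emptyset$.*

*Proof* By (1) and compactness, there are $w_1,\dots,w_n\in A_y$ with $\Phi(w_1)\cap\dots\cap\Phi(w_n)=\emptyset$. Put $Y_0=Z$ and $Y_k=Y_{k-1}\cap\Phi(w_k)$ for $1\le k\le n$. The pair $(y,Y_0)$ is admissible and $(y,Y_n)$ is not. Choose $k$ such that $(y,Y_{k-1})$ is admissible and $(y,Y_k)$ is not.

Put $y_0=w_k$, and choose $y_1\in A_y$ with $Y_k\cap\Phi(y_1)=\emptyset$. This says that
$$Y_{k-1}\cap\Phi(y_0)\cap\Phi(y_1)=\emptyset .$$
Hence the sets $Z_i=Y_{k-1}\cap\Phi(y_i)$, $i=0,1$, are as required. □

Decreasing sequences in $A$ need not have lower bounds. The next lemma shows that those built by repeated splitting do.

**Lemma 3.3** *Let $F$ be order-upper semicontinuous. Let $(y_n,Z_n)_{n\ge0}$ be admissible pairs, each below the preceding one, and let $w_n\in A_{y_n}$ satisfy $\Phi(w_n)\cap Z_{n+1}=\emptyset$. Then there is an admissible pair $(v,Z)$ below every $(y_n,Z_n)$ such that $v$ lies in every closed lower set containing all the $w_n$.*

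*Proof* Let $C$ be the intersection of all closed lower sets containing $\{w_n:n\ge0\}$. It is itself a closed lower set. By admissibility we may choose $x_n\in Z_n\cap\Phi(w_n)$, and then $x_n\in F^-(C)$. Let $x$ be a cluster point of $(x_n)$. Since $F^-(C)$ is closed and the closed sets $Z_n$ decrease,
$$x\in F^-(C)\cap\bigcap_nZ_n .$$

Take $v\in F(x)\cap C$. For each $n$ we have $x\in Z_{n+1}$, so $x\notin\Phi(w_n)$ and $v\notin L_{w_n}$. On the other hand, for each $m$ the closed lower set $L_{y_m}\cup\bigcup_{n<m}L_{w_n}$ contains all the $w_n$, and therefore contains $v$. Hence $v\preccurlyeq y_m$ for all $m$. In particular, $v\in A_a$.

Put $Z=\Phi(v)\cap\bigcap_nZ_n$. For $w\in A_v$, the compact sets $Z_n\cap\Phi(w)$ are nonempty and decreasing, and their intersection is $Z\cap\Phi(w)$. Thus $(v,Z)$ is admissible. □

The third lemma makes the splitting quantitative. Its proof drives a monotone function down along a sequence, as in the Brézis–Browder principle [1].

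**Lemma 3.4** *Assume* (D1), *with gauge $q$. For every admissible pair $(y,Z)$ there are $w\in A_y$, $\varepsilon>0$ and an admissible pair $(y',Z')$ below $(y,Z)$ such that*
$$\Phi(w)\cap Z'=\emptyset\qquad\text{and}\qquad q(u,w)\ge\varepsilon\ \text{ for all }u\in A_{y'} .$$

*Proof* Lemma 3.2 gives $w\in A_y$ and an admissible pair $(y_0,Z_0)$ below $(y,Z)$ with $\Phi(w)\cap Z_0=\emptyset$. If the lemma is false, then
$$\inf_{u\in A_{y'}}q(u,w)=0\quad\text{for every admissible }(y',Z')\text{ below }(y_0,Z_0). \tag{2}$$

Suppose that an admissible pair $(y_n,Z_n)$ below $(y_0,Z_0)$ has been constructed. By Lemma 3.2, choose $w_n\in A_{y_n}$ and an admissible pair $(y',Z')$ below $(y_n,Z_n)$ with $\Phi(w_n)\cap Z'=\emptyset$. By (2), choose $y_{n+1}\in A_{y'}$ with $q(y_{n+1},w)<1/(n+1)$. Put $Z_{n+1}=Z'\cap\Phi(y_{n+1})$.

Lemma 3.3 now gives $v\in A$ with $v\preccurlyeq y_n$ for all $n$. By (G2), $q(v,w)=0$, so $v\preccurlyeq w$ by (G1). Then $Z_0\cap\Phi(v)\subseteq Z_0\cap\Phi(w)=\emptyset$, contrary to the admissibility of $(y_0,Z_0)$. □

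*Proof of Theorem 3.1* Suppose that the conclusion fails at $a$. We obtain a contradiction in each case of Definition 2.5.

*Case* (D3). Start from $(y_\emptyset,Z_\emptyset)=(a,\Phi(a))$ and apply Lemma 3.2 repeatedly. This gives admissible pairs $(y_s,Z_s)$ for $s\in2^{<\omega}$, such that $(y_t,Z_t)$ is below $(y_s,Z_s)$ whenever $s\subseteq t$, and
$$\Phi(y_{s0})\cap Z_{s1}=\Phi(y_{s1})\cap Z_{s0}=\emptyset . \tag{3}$$
Since $Z_{s0}\subseteq\Phi(y_{s0})$, the sets $Z_s$ form a tree of height $\omega$. This contradicts Proposition 2.4(a).

*Case* (D2). We continue the same construction through $2^{<\omega_1}$. Successor steps are given by Lemma 3.2.

Let $s$ have limit length $\lambda<\omega_1$. Choose a strictly increasing sequence $(\alpha_n)$ with supremum $\lambda$, and let $s_n$ be the restriction of $s$ to $\alpha_n$. Let $r_n$ be the immediate extension of $s_n$ which is not an initial segment of $s$. The node $s_{n+1}$ extends the other immediate extension of $s_n$, so (3) gives $\Phi(y_{r_n})\cap Z_{s_{n+1}}=\emptyset$. Apply Lemma 3.3 to the pairs $(y_{s_n},Z_{s_n})$ with $w_n=y_{r_n}$, and call the resulting pair $(y_s,Z_s)$. It lies below the pairs of all proper initial segments of $s$.

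We obtain a tree of height $\omega_1$, contrary to (D2).

*Case* (D1). We construct a decreasing family of admissible pairs $(y_\alpha,Z_\alpha)$, $\alpha<\omega_1$, together with points $w_\alpha\in A_{y_\alpha}$ and numbers $\varepsilon_\alpha>0$, such that
$$\Phi(w_\alpha)\cap Z_{\alpha+1}=\emptyset,\qquad q(u,w_\alpha)\ge\varepsilon_\alpha\ \text{ for all }u\in A_{y_{\alpha+1}} . \tag{4}$$
Start from $(a,\Phi(a))$ and use Lemma 3.4 at successor steps. For any strictly increasing sequence $(\alpha_n)$ of indices already treated, we have $Z_{\alpha_{n+1}}\subseteq Z_{\alpha_n+1}$. So Lemma 3.3 applies to the pairs $(y_{\alpha_n},Z_{\alpha_n})$ and the points $w_{\alpha_n}$. Taking $(\alpha_n)$ cofinal in a countable limit ordinal gives the limit step.

Since $\omega_1$ is uncountable, there are $\varepsilon>0$ and a strictly increasing sequence $(\alpha_n)$ with $\varepsilon_{\alpha_n}\ge\varepsilon$ for all $n$. Apply Lemma 3.3 to this sequence, and let $v\in A$ be the point obtained. We have $v\preccurlyeq y_{\alpha_{n+1}}\preccurlyeq y_{\alpha_n+1}$, so (4) gives $q(v,w_{\alpha_n})\ge\varepsilon$ for all $n$.

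Thus the closed lower set $\{z:q(v,z)\ge\varepsilon\}$ contains every $w_{\alpha_n}$. By Lemma 3.3 it also contains $v$. This is impossible, because $q(v,v)=0$. □

We can now prove the main result.

**Theorem 3.5** *Let $(X,F)$ be any compact decomposition of $A$. The following assertions are equivalent:*

(a) *$\operatorname{Min}A\ne\emptyset$;*

(b) *there is a nonempty section $A_y$ such that $F(x)\cap L_y$ is order-complete for every $x\in X$;*

(c) *there is a nonempty section $A_y$ such that $F(x)\cap L_y$ is order-totally-complete for every $x\in X$;*

(d) *there is a nonempty section $A_y$ such that $F(x)\cap L_y$ has the domination property for every $x\in X$.*

*Moreover, every section as in* (d) *has the domination property.*

*Proof* (a) ⟹ (b): Take $y\in\operatorname{Min}A$. Any two points $u,u'\in A_y$ satisfy $u\preccurlyeq y\preccurlyeq u'$. Hence every subset of $A_y$ is order-complete.

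(b) ⟹ (c) ⟹ (d): These follow from the implications recalled after Definition 2.1.

(d) ⟹ (a): Let $a\in A_y$, and take $b$ and $x$ as in Theorem 3.1. The set $F(x)\cap L_y$ contains a point of $L_b$. By the domination property, there is $m\in\operatorname{Min}(F(x)\cap L_y)$ with $m\preccurlyeq b$.

Let $v\in A$ with $v\preccurlyeq m$. Then $v\in A_b$, so some $u\in F(x)$ satisfies $u\preccurlyeq v\preccurlyeq m$. As $u\in F(x)\cap L_y$, the choice of $m$ gives $m\preccurlyeq u\preccurlyeq v$. Hence $m\in\operatorname{Min}A$. Since $m\preccurlyeq a$ and $a\in A_y$ was arbitrary, the last assertion follows too. □

For the trivial decomposition, (a) ⟺ (b) ⟺ (c) is the equivalence (a) ⟺ (c) ⟺ (d) of [9, Theorem 3.4]. For other decompositions, the section in (b) need not be order-totally-complete, as the following example shows.

**Example 3.6** Let $E=\mathbb R^2$, $K=\mathbb R^2_+$, $X=[0,1]$, and
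$$F(0)=\{(-t,t):t>0\},\qquad F(x)=\{(x,x)\}\quad(0<x\le1).$$
The map $F$ is continuous on $(0,1]$, and $F(x)\subseteq F(0)+K$ for all $x$. So $F$ is upper $K$-semicontinuous and (D1) holds. Its values are antichains, so every nonempty section satisfies (b).

However, the chain $\{(x,x):0<x\le1\}$ has no lower bound in $F(X)$, or in $F(0)+K$. Thus neither the section of $F(X)$ at $(1,1)$ nor the set $F(0)+K$ is order-totally-complete. Also, the sets $E\setminus L_{(x,x)}$, $0<x\le1$, cover $F(0)\cap L_{(1,1)}$ and have no finite subcover. So the s-semicompactness assumptions of [9, Sect. 7] fail as well.

Under ordinary upper semicontinuity, the criterion by total completeness needs neither a gauge nor a restriction on $X$.

**Theorem 3.7** *Let $E$ be a topological space in which all the sets $L_y$ and $S_y$ are closed. Let $F$ be upper semicontinuous and $A=F(X)$. If $F(x)\cap L_y$ is order-totally-complete for every $x\in X$, then so is $A_y$. Consequently, assertions* (a), (b) *and* (c) *of Theorem 3.5 are equivalent.*

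*Proof* Let $D$ be a nonempty chain in $A_y$. We first recall the classical fact (compare [15]) that $\operatorname{cl}D$ is a chain. For $d\in D$, the closed set $L_d\cup S_d$ contains $D$, and hence $\operatorname{cl}D$. Therefore, for each $z\in\operatorname{cl}D$, the closed set $L_z\cup S_z$ contains $D$, and hence $\operatorname{cl}D$.

The sets $F^-(\operatorname{cl}D\cap L_d)$, $d\in D$, are closed, nonempty and totally ordered by inclusion. By compactness they have a common point $x$. Then $F(x)\cap\operatorname{cl}D$ is a nonempty chain in $F(x)\cap L_y$ which minorizes $D$. It has a lower bound in $F(x)\cap L_y$, and this point is a lower bound of $D$ in $A_y$.

Zorn's lemma now gives (c) ⟹ (a). The implications (a) ⟹ (b) ⟹ (c) are proved as before. □

## 4 Characterizing the domination property

The next result extends the equivalence of (a), (c) and (d) in [9, Theorem 4.2].

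**Theorem 4.1** *Let $(X,F)$ be a compact decomposition of $A$. The following statements are equivalent:*

(a) *$A$ has the domination property;*

(b) *for each $a\in A$ there is $y\in A_a$ such that $F(x)\cap L_y$ is order-complete for all $x\in X$;*

(c) *for each $a\in A$ there is $y\in A_a$ such that $F(x)\cap L_y$ has the domination property for all $x\in X$.*

*In particular, if every value of $F$ has the domination property, then so does $A$.*

*Proof* For (a) ⟹ (b), take $y\in A_a\cap\operatorname{Min}A$. The implication (b) ⟹ (c) is clear. Under (c), Theorem 3.5 gives a point of $\operatorname{Min}A_y\subseteq L_a\cap\operatorname{Min}A$, which proves (a). For the last assertion, take $y=a$ in (c). □

We now show that (D2) and (D3) describe exactly the compact spaces for which this conclusion always holds. The space $\mathbb R^I$ carries the product topology and is ordered by the closed pointed convex cone $\mathbb R^I_+$.

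**Theorem 4.2** *For a compact Hausdorff space $X\neq\emptyset$, the following statements are equivalent:*

(a) *$X$ contains no tree of height $\omega_1$;*

(b) *whenever $E$ is a preordered topological space with closed sets $L_y$, and $F:X\to2^E$ is order-upper semicontinuous with values having the domination property, $F(X)$ has the domination property;*

(c) *for every set $I$, each upper $\mathbb R^I_+$-semicontinuous map $F:X\to2^{\mathbb R^I}$ whose values are nonempty antichains satisfies $\operatorname{Min}F(X)\ne\emptyset$;*

(d) *for every set $I$, each upper semicontinuous map $F:X\to2^{\mathbb R^I}$ whose values are nonempty and have the domination property satisfies $\operatorname{Min}F(X)\ne\emptyset$.*

**Theorem 4.3** *For a compact Hausdorff space $X\neq\emptyset$, the following statements are equivalent:*

(a) *$X$ is scattered;*

(b) *whenever $E$ is a preordered set, and $F:X\to2^E$ is order-lower semicontinuous with values having the domination property, $F(X)$ has the domination property;*

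(c) *each order-lower semicontinuous map $F:X\to2^{\mathbb R^2}$ whose values are nonempty antichains satisfies $\operatorname{Min}F(X)\ne\emptyset$.*

In both theorems, (a) implies (b) by Theorem 4.1, and (b) clearly implies the later statements. The converses use a common construction.

Let $(Z_s)$ be a tree of height $\kappa\in\{\omega,\omega_1\}$ in $X$. Order $T=2^{<\kappa}$ by putting $t\preccurlyeq s$ if $s\subseteq t$. Replace each $Z_s$ by the intersection of the sets $Z_r$, where $r\subseteq s$ has successor length, the empty intersection being $X$. This is again a tree. For $x\in X$, put
$$P(x)=\{t:x\in Z_t\},\qquad G(x)=\{ti: t\in P(x),\ i\in\{0,1\},\ ti\notin P(x)\},$$
and $H(x)=P(x)\cup G(x)$. We shall use the following properties.

1. $P(x)$ is a chain which contains the empty node and is closed under taking initial segments. If $\kappa=\omega_1$, it is also closed under unions of increasing sequences.
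2. Every proper initial segment of a node of $H(x)$ lies in $P(x)$. Hence $G(x)$ is an antichain. It has at most two nodes of each length.
3. Every node of $P(x)$ has an immediate extension in $G(x)$, because $Z_{t0}\cap Z_{t1}=\emptyset$. So $G(x)$ is nonempty and equals $\operatorname{Min}H(x)$, and $H(x)$ has the domination property.
4. Every node outside $P(x)$ extends a node of $G(x)$. Indeed, its shortest initial segment outside $P(x)$ has successor length, by the normalization of the tree.
5. We have $t0\in G(x)$ for $x\in Z_{t1}$, and symmetrically. So $G(X)$ contains every node of successor length, and $\operatorname{Min}G(X)=\operatorname{Min}H(X)=\emptyset$.

**Lemma 4.4** *Let $C\subseteq T$ and $x\in X$ satisfy $H(x)\cap C=\emptyset$. Suppose that only finitely many nodes of $G(x)$ have an extension in $C$. Then $H(x')\cap C=\emptyset$ for all $x'$ near $x$.*

*Proof* Let $s_1,\dots,s_n$ be those nodes. The set $U=X\setminus(Z_{s_1}\cup\dots\cup Z_{s_n})$ is a neighbourhood of $x$. Suppose that $c\in H(x')\cap C$. Since $c\notin P(x)$, property 4 shows that $c$ extends some $s_k$. It does so properly, because $s_k\notin C$. By property 2, $x'\in Z_{s_k}$, so $x'\notin U$. □

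*End of the proof of Theorem 4.2* Suppose that $X$ contains a tree of height $\kappa=\omega_1$. Let $I$ be the set of nodes of successor length. Define $j:T\to\mathbb R^I$ by
$$j(t)_r=-1\ \text{ if } r\subseteq t,\qquad j(t)_r=0\ \text{ otherwise}.$$
Then $j(t)\le j(s)$ if and only if $s\subseteq t$, so $j$ is an order embedding.

We claim that $x\mapsto j(H(x))$ is upper semicontinuous. Let $V\supseteq j(H(x))$ be open, and put $C=\{t:j(t)\notin V\}$. By Lemma 4.4, it suffices to show that only finitely many nodes of $G(x)$ have an extension in $C$.

Suppose otherwise. By properties 1 and 2, there are a strictly increasing sequence $t_n\in P(x)$, nodes $t_ni_n\in G(x)$, and nodes $c_n\in C$ with $t_ni_n\subseteq c_n$. The node $t=\bigcup_nt_n$ has limit length and lies in $P(x)$. For $n<m$, the node $t_m\in P(x)$ properly extends $t_n$ but does not extend $t_ni_n$. So the longest common initial segment of $c_n$ and $c_m$ is $t_n$.

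Fix $r\in I$. If $r\subseteq t$, then $r\subseteq t_n\subseteq c_n$ for all large $n$. If $r\not\subseteq t$, then $r\subseteq c_n$ for at most one $n$. Hence $j(c_n)\to j(t)\in V$, which contradicts $c_n\in C$. The claim is proved, and properties 3 and 5 show that (d) fails.

Now let $V\supseteq j(G(x))$ be open. By property 3, the open set $V+\mathbb R^I_+$ contains $j(H(x))$. By the claim, it contains $j(H(x'))\supseteq j(G(x'))$ for all $x'$ near $x$. So $x\mapsto j(G(x))$ is upper $\mathbb R^I_+$-semicontinuous, and (c) fails too. □

*End of the proof of Theorem 4.3* If $X$ is not scattered, it contains a tree of height $\kappa=\omega$. Let $J_s=[a_s,b_s]$ be the intervals of the middle-thirds construction: $J_\emptyset=[0,1]$, and $J_{s0}$, $J_{s1}$ are the outer thirds of $J_s$. Put $j(s)=(-a_s,b_s)$. Then $j(t)\le(-a,b)$ if and only if $J_t\subseteq[a,b]$. In particular, $j$ is an order embedding of $T$ into $\mathbb R^2$. Let $F(x)=j(G(x))$.

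Fix $y=(-a,b)$ and put $C=\{t:J_t\subseteq[a,b]\}$. Let $x\notin F^-(L_y)$, so that $G(x)\cap C=\emptyset$. Since $C$ is closed under extension, property 3 gives $H(x)\cap C=\emptyset$.

If $s\in G(x)$ has an extension in $C$, then $J_s$ meets $[a,b]$ without being contained in it. Hence $J_s$ contains $a$ or $b$. The intervals $J_s$, $s\in G(x)$, are pairwise disjoint, so there are at most two such nodes. By Lemma 4.4, a neighbourhood of $x$ misses $F^-(L_y)$.

Thus $F$ is order-lower semicontinuous. By properties 2, 3 and 5, statement (c) fails. □

These examples delimit the results of Sect. 3.

- The gauge cannot be removed from (D1), even for closed pointed cones in Hausdorff locally convex spaces.
- Order-upper semicontinuity cannot be weakened to order-lower semicontinuity in (D1) or (D2), even for $X=[0,1]$ and $E=\mathbb R^2$.
- Theorem 3.7 does not extend to order-upper semicontinuous maps, and assertion (d) of Theorem 3.5 cannot be added to its equivalences.

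## 5 Application to set-valued optimization: the vector criterion case

Let $E$ be a topological vector space ordered by a convex cone $K$ containing $0$. Let $F:X\to2^E$ have nonempty values, with $X$ compact as before. A *solution* of
$$(VP)\qquad \operatorname{Min}F(x)\ \text{ subject to }x\in X$$
is a point $x$ such that $F(x)\cap\operatorname{Min}F(X)\ne\emptyset$.

Put $K_0=K\setminus(-K)$. The cone $K$ is *correct* [12] if $K_0+\operatorname{cl}K\subseteq K$. Every closed convex cone is correct.

**Theorem 5.1** *Let $K$ be correct, and let $F$ be upper $K$-semicontinuous with values having the domination property. Assume that $E$ is metrizable, or that $\operatorname{int}K\ne\emptyset$, or that $X$ contains no tree of height $\omega_1$. Then $F(X)$ has the domination property, and $(VP)$ has a solution.*

*Proof* First we check that
$$K_0+\operatorname{cl}K\subseteq K_0. \tag{5}$$
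Let $k\in K_0$ and $c\in\operatorname{cl}K$, so that $k+c\in K$. If also $-(k+c)\in K$, then $-k\in\operatorname{cl}K$. Hence $-k=k+2(-k)\in K$ by correctness, contrary to $k\in K_0$.

Write $\preccurlyeq'$ for the preorder of $\operatorname{cl}K$. The map $F$ is upper $\operatorname{cl}K$-semicontinuous. By the examples after Definition 2.3, $(X,F)$ satisfies (D1) or (D2) for $\preccurlyeq'$.

Let $a\in F(X)$ be a point which is not efficient, and choose $a_1\in F(X)$ with $a-a_1\in K_0$. Theorem 3.1 gives $b\in F(X)$ with $b\preccurlyeq'a_1$, and $x\in X$, with the following property: for every $v\in F(X)$ with $v\preccurlyeq'b$, some $u\in F(x)$ satisfies $u\preccurlyeq'v$. Taking $v=b$ and using the domination property of $F(x)$, we find $m\in\operatorname{Min}F(x)$ with $m\preccurlyeq'b$. By (5), $a-m\in K$.

Suppose that $m-v\in K_0$ for some $v\in F(X)$. Then $v\preccurlyeq'b$, so there is $u\in F(x)$ with $v-u\in\operatorname{cl}K$. By (5), $m-u\in K_0$, contrary to $m\in\operatorname{Min}F(x)$. Hence $m\in\operatorname{Min}F(X)$. □

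The assumption on the values is the weakest one which yields this conclusion, as constant maps show. Under any of the three alternatives in Theorem 5.1, the order-s-semicompactness in [9, Corollary 7.6(b),(c)] can therefore be replaced by the domination property. The results of [8], [13] and [9, Theorem 7.2] use weaker semicontinuity and stronger assumptions on the values, and are not contained in Theorem 5.1. Theorem 4.3 shows that they need some such stronger assumption.

We end with the question recorded as open in [9, Sect. 7]. A set is *$K$-semicompact* [3] if it is order-semicompact for the preorder of $\operatorname{cl}K$.

**Corollary 5.2** *Let $\operatorname{cl}K$ be pointed, and let every value of $F$ be $K$-semicompact. Then $(VP)$ has a solution in each of the following cases:*

(a) *$F$ is upper semicontinuous;*

(b) *$F$ is upper $K$-semicontinuous, and $E$ is metrizable, or $\operatorname{int}K\neq\emptyset$, or $X$ contains no tree of height $\omega_1$.*

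*Proof* Order $E$ by $\operatorname{cl}K$. The values are then order-totally-complete, and so are their sections. Theorem 3.7 in case (a), and Theorem 5.1 in case (b), give a point of $F(X)$ which is efficient for $\operatorname{cl}K$. Since $\operatorname{cl}K$ is pointed, this point is also efficient for $K$. □

Part (a) is Corley's assertion [4, Theorem 3.1], written for minimization. It therefore holds in every topological vector space, although the lemma on which its original proof relied is false. In part (b) the additional assumption cannot be omitted: antichains are $K$-semicompact when $K$ is closed, so Theorem 4.2 provides a counterexample on $X=\{0,1\}^{\omega_1}$.

## References

1. Brézis, H., Browder, F.E.: A general principle on ordered sets in nonlinear functional analysis. Adv. Math. **21**, 355–364 (1976)
2. Čech, E., Pospíšil, B.: Sur les espaces compacts. Publ. Fac. Sci. Univ. Masaryk **258** (1938)
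3. Corley, H.W.: An existence result for maximizations with respect to cones. J. Optim. Theory Appl. **31**, 277–281 (1980)
4. Corley, H.W.: Existence and Lagrangian duality for maximizations of set-valued functions. J. Optim. Theory Appl. **54**, 489–501 (1987)
5. Dias, R.R., Tall, F.D.: Indestructibility of compact spaces. arXiv:1211.1719 (2012)
6. Durea, M., Florea, E.-A.: Cone-compactness of a set and applications to set-equilibrium problems. J. Optim. Theory Appl. **200**, 1286–1308 (2024)
7. Ferro, F.: An optimization result for set-valued mappings and a stability property in vector problems with constraints. J. Optim. Theory Appl. **90**, 63–77 (1996)
8. Ferro, F.: Optimization and stability results through cone lower semicontinuity. Set-Valued Anal. **5**, 365–375 (1997)
9. Flores-Bazán, F., Hernández, E., Novo, V.: Characterizing efficiency without linear structure: a unified approach. J. Glob. Optim. **41**, 43–60 (2008)
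10. Han, Y.: Cone sequential compactness, weak minimal point sets, and applications to set optimization problems. arXiv:2612.31957 (2026)
11. Heckmann, R., Keimel, K.: Quasicontinuous domains and the Smyth powerdomain. Electron. Notes Theor. Comput. Sci. **298**, 215–232 (2013)
12. Luc, D.T.: Theory of Vector Optimization. Lecture Notes in Economics and Mathematical Systems, vol. 319. Springer, Berlin (1989)
13. Ng, K.F., Zheng, X.Y.: Existence of efficient points in vector optimization and generalized Bishop–Phelps theorem. J. Optim. Theory Appl. **115**, 29–47 (2002)
14. Sonntag, Y., Zălinescu, C.: Comparison of existence results for efficient points. J. Optim. Theory Appl. **105**, 161–188 (2000)
15. Ward, L.E., Jr.: Partially ordered topological spaces. Proc. Amer. Math. Soc. **5**, 144–161 (1954)
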